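# Sharp Fixed Design Rates for Regularization-Based Continual Learning with Many Non-Commuting Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $\ell_2$-regularized continual learning on $T$ noisy linear regression tasks with fixed designs. Li, Wu and Braverman (2023) determined its risk for two tasks with commuting covariance matrices. We allow any number of tasks, in any order, and drop commutativity. If the covariances agree within a factor $\kappa$ in the positive semidefinite order, the bias at regularization strength $\mu$ is $O(\mu T^{-\beta})$, where
$$\beta=\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2},$$
and this exponent is exact. For polynomially decaying spectra, we determine up to constants the worst-case risk of the best regularization schedule. With commuting tasks it equals the rate of joint learning. Without commutativity it is polynomially slower for every $\kappa>1$.

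## 1 Introduction

In continual learning (CL), tasks arrive one at a time and the learner keeps little about those it has seen. A simple protection against catastrophic forgetting is to penalize the squared distance from the previous model. Li et al. (2023) analyzed this method, $\ell_2$-RCL, in fixed design regression. Their main theorem computes its forgetting and intransigence for two tasks with commuting covariances, and their appendix gives a two-task formula without commutativity. One consequence is that similar tasks are easy: if the two covariances agree up to a constant factor, the method is within a constant factor of joint learning (JL).

With $T$ tasks, JL has $T$ times as much data. Does $\ell_2$-RCL improve at the same rate? Its error is now governed by a product of $T$ non-commuting matrices, which cannot be analyzed one eigendirection at a time. We find the exact worst-case decay of this product and use it to answer the question.

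**Contributions.**

1. We bound forgetting and intransigence for every $T$ without commutativity (Theorem 1). For similar tasks, the variance bound is sharp on every instance and the bias bound is sharp in the worst case.
2. We prove matching upper and lower bounds over all regularization schedules (Theorem 2). The best schedule matches JL on commuting similar tasks and loses a power of $T$ on non-commuting ones.
3. We construct a single problem on which a polynomial loss occurs for every constant regularization strength, even one tuned with full knowledge of the problem (Example 2).

The appendix contains the proofs.

## 2 Preliminaries

**Linear regression tasks.** Task $t\in\{1,\dots,T\}$ has a design $X_t\in\mathbb R^{n\times d}$, labels $y_t\in\mathbb R^n$, and risk $\mathcal R_t(w)=\frac1n\mathbb E\|y_t-X_tw\|^2$. Put
$$H_t=\tfrac1nX_t^\top X_t,\qquad \bar H=\tfrac1T\textstyle\sum_tH_t .$$

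**$\ell_2$-Regularized continual learning.** Given a schedule $\mu_1,\dots,\mu_T>0$, the method starts from $w_0=0$, computes
$$w_t=\arg\min_w\ \tfrac1n\|y_t-X_tw\|^2+\mu_t\|w-w_{t-1}\|^2,$$
and outputs $w_T$. Li et al. (2023) take $T=2$ and $\mu_1\to0$. Remark 1 covers that initialization.

**A forgetting-intransigence decomposition.** We use their decomposition, averaged over tasks:
$$\mathcal F=\frac1T\sum_t\mathbb E[\mathcal R_t(w_T)-\mathcal R_t(w_t)],\qquad \mathcal I=\frac1T\sum_t\mathbb E[\mathcal R_t(w_t)-\min\mathcal R_t].$$
The average excess risk is $\mathcal E=\mathcal F+\mathcal I$. In particular $\mathcal F\le\mathcal E$.

## 3 Main Results

### 3.1 Assumptions

**Assumption 1 (Fixed design, shared optimum, well-specified noise).** The designs are deterministic and $y_t=X_tw^*+\varepsilon_t$. All noise entries are independent, with mean zero and variance $\sigma^2$.

These are the assumptions of Li et al. (2023) other than commutativity, and they hold throughout. Write $\nu=\sigma^2/n$ and $\|z\|_M^2=z^\top Mz$. Then
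$$\mathcal E=\mathrm{bias}+\mathrm{var},\qquad \mathrm{bias}=\|\mathbb Ew_T-w^*\|_{\bar H}^2,\qquad \mathrm{var}=\operatorname{tr}\{\bar H\operatorname{Cov}(w_T)\}.$$

**Definition 1 (Similarity).** Matrices $H_1,\dots,H_T$ are *$\kappa$-similar with reference $H\succeq0$* if $H\preceq H_t\preceq\kappa H$ for all $t$. We set
$$\beta=\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2},\qquad \theta=1-\beta=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2 .$$

**Definition 2 (Problem class).** For $a>1$, let $\mathcal P=\mathcal P(\kappa,a,\nu,T)$ consist of all $T$-task problems with $\sigma^2/n=\nu$ and $\|w^*\|\le1$ whose covariances are $\kappa$-similar with a reference satisfying $\lambda_i(H)\le i^{-a}$. The sizes $n$ and $d$ are unrestricted. Let $\mathcal P_{\rm com}$ be the subclass in which $H,H_1,\dots,H_T$ commute.

**Notations.** Eigenvalues are listed in decreasing order. The symbols $\lesssim,\gtrsim,\asymp$ hide factors that depend only on $\kappa$ and on the fixed exponents $a,p,\epsilon$.

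### 3.2 Risk Bounds for Joint Learning

Since $d$ is unrestricted, our JL baseline is ridge regression on the pooled data. The following benchmark is standard. Its second estimator is the divide-and-conquer method of Zhang et al. (2015).

**Proposition 1.** With ridge parameter $\lambda=(\nu/T)^{a/(a+1)}$, JL has excess risk $\lesssim(\nu/T)^{a/(a+1)}$ on $\mathcal P$. So does the mean of the $T$ single-task ridge estimators.

**The effect of JL.** This rate is minimax under Gaussian noise, even for identical tasks (Pinsker, 1980). The mean of ridge estimators can be maintained in one $d$-dimensional vector. Any slower rate for $\ell_2$-RCL on $\mathcal P$ is therefore caused by its update rule and not by its memory size.

### 3.3 Risk Bounds for Continual Learning

**Theorem 1 (Risk bounds for $\ell_2$-RCL).** Let $T\ge1$ and $\mu_t=\mu>0$ for all $t$.

(a) For arbitrary covariances,
$$\mathcal I\le\frac{\mu\|w^*\|^2}{2T}+\frac\nu T\sum_t\operatorname{tr}\{H_t(H_t+\mu I)^{-1}\},\qquad \mathrm{var}\le\nu\operatorname{tr}\{\bar H(H_T+\mu I)^{-1}\}.$$

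(b) Suppose that, for some $0\le\lambda_0\le\mu/(2T)$, the matrices $H_t+\lambda_0I$ are $\kappa$-similar with reference $H$. Then
$$\mathrm{bias}\le60\,\kappa\,\min\{\mu,\|H\|\}^{1-\beta}\Big(\frac\mu T\Big)^{\beta}\|w^*\|^2 .$$
If instead the $H_t$ commute, then $\mathrm{bias}\le\mu\|w^*\|^2/(4T)$.

(c) If the $H_t$ are $\kappa$-similar with a reference having eigenvalues $\lambda_i$, then
$$\frac{\nu}{8\kappa}\dim_\mu\le\mathrm{var}\le\kappa^2\nu\dim_\mu,\qquad \dim_\mu=\sum_i\min\Big\{1,\frac{\lambda_i}\mu,\frac{T\lambda_i^2}{\mu^2}\Big\}.$$

The shift $\lambda_0$ in (b) allows the tasks to have different null spaces.

**Remark 1 (Least squares initialization).** Let $T\ge2$ and let $w_1$ be the minimum-norm least squares solution. The bounds on $\mathcal I$ and $\mathcal E$ given by (a) and (b) still hold up to an absolute factor, after replacing $\|w^*\|^2$ by $\|w^*\|^2+\nu\operatorname{tr}H_1^+$ and adding $\nu\operatorname{rank}(H_1)/T$. For two commuting tasks, this recovers the risk upper bound of Li et al. (2023) up to an absolute factor.

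The next theorem shows that these bounds are sharp and determines how much a schedule can improve on them.

**Theorem 2 (Optimal rates for $\ell_2$-RCL).** Fix $\kappa>1$ and $a>1$. The following hold uniformly over $T\ge1$ and $0<\nu\le1$.

(a) For every constant regularization strength $0<\mu\le T$,
$$\sup_{\mathcal P}\mathcal E\asymp\frac{\min\{\mu,\mu^\beta\}}{T^\beta}+\nu\min\{\mu^{-1/a},\mu^{-1}\}.$$

(b) Let $b=\min\{a\beta,\ \beta/(1-\beta)\}$. Put $\tilde T=T/\log(eT)$ if $a(1-\beta)=1$, and $\tilde T=T$ otherwise. Then
$$\inf_{\mu_1,\dots,\mu_T}\ \sup_{\mathcal P}\mathcal E\asymp\min\Big\{\Big(\frac{\nu^a}{\tilde T^{\,b}}\Big)^{\frac1{a+1}},\ \Big(\frac\nu{\tilde T}\Big)^{\frac b{b+1}}\Big\}.$$

(c) For commuting tasks,
$$\inf_{\mu_1,\dots,\mu_T}\ \sup_{\mathcal P_{\rm com}}\mathcal E\asymp\Big(\frac\nu T\Big)^{\frac a{a+1}} .$$

**The effect of non-commutativity.** At constant $\mu$, neither the intransigence bound nor the order of the variance depends on commutativity. For $\mu\le1$, however, the worst-case bias rises from $O(\mu/T)$ to order $\mu/T^\beta$. The bias part of the intransigence stays $O(\mu/T)$, so the increase is forgetting.

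**The effect of the schedule.** The proof of (b) uses $1/\mu_t$ proportional, up to constants, to $(T+1-t)^{2a-1}$. When $\nu\tilde T^b\lesssim1$, it also regularizes the last task weakly. Since $b<a$, every schedule is polynomially worse than JL on $\mathcal P$.

The rate also saturates. At fixed $\nu$, once $a>1/(1-\beta)$, the best rate is $T^{-\beta}$ however fast the spectrum decays.

### 3.4 Examples

**How large is the gap?**

**Example 1.** Let $\kappa=9$, so that $\beta=3/4$, and fix $\nu$. Theorem 2 gives the following optimal rates.

| Spectrum | JL, or $\ell_2$-RCL on $\mathcal P_{\rm com}$ | $\ell_2$-RCL on $\mathcal P$ |
|---|---|---|
| $a=2$ | $T^{-2/3}$ | $T^{-3/5}$ |
| $a=4$ | $T^{-4/5}$ | $(T/\log T)^{-3/4}$ |
| $a>4$ | $T^{-a/(a+1)}$ | $T^{-3/4}$ |

**Can tuning $\mu$ on the instance close the gap?** In Theorem 2 the hard problem depends on the schedule. For constant regularization, one problem suffices.

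**Example 2.** Fix $\kappa>1$ and $0<\epsilon<\beta$. For each $T\ge2$ there are a unit vector $w^*$ and $\kappa$-similar covariances, with $d\lesssim T^\epsilon$ and $\operatorname{tr}\bar H\lesssim\log^2T$, with the following property. If $\sigma=1$ and $d\le n\le T^\beta$, then every constant $\mu>0$ gives
$$\mathcal E\gtrsim(nT)^{-\beta/(1+\beta)}/\log^2T .$$

For commuting tasks with the same trace bound, Theorem 1 and a tuned $\mu$ give $\mathcal E\lesssim(nT)^{-1/2}\log T$. This is polynomially smaller because $\beta<1$.

## 4 Related Works

**Continual learning in practice.** Quadratic penalties were popularized by elastic weight consolidation (Kirkpatrick et al., 2017). The isotropic penalty studied here is a common baseline (Hsu et al., 2018).

**Continual learning in theory.** The closest work is Li et al. (2023), whose model and decomposition we use. Zhao et al. (2024) treat $T$ fixed design tasks and show that matrix-valued regularizers match JL. Their lower bound for scalar regularization is a diagonal two-task example and gives no rate in $T$. Li et al. (2025) study matrix regularizers for two commuting tasks under random design.

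Zhao et al. (2025) derive proportional asymptotics for continual ridge regression under random design. Karpel et al. (2026) and Karpel and Soudry (2026) find optimal constant regularization strengths for isotropic random designs. Our results are non-asymptotic, hold for arbitrary task orders, and optimize over all schedules.

For noiseless tasks, Evron et al. (2022) show that adversarial sequences can cause catastrophic forgetting without regularization. Levinstein et al. (2025) obtain the rate $O(1/T)$ under random orderings by increasing the regularization.

**Origins of the techniques.** The potential in Lemma 2 was suggested by power-weighted maximal regularity (Prüss and Simonett, 2004; Auscher and Axelsson, 2011). Lemma 1 is the known correspondence between relative gradient errors and variable metrics (see Uschmajew and Vandereycken, 2021). Lemma 3 prescribes a trajectory and then fits operators to it, as in counterexamples for non-autonomous evolution equations (Fackler, 2017). Power-decay schedules are known to be minimax for stationary SGD (B. Li et al., 2026), and Theorem 2(c) is an analogue of that result.

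## 5 Conclusion

We extended the fixed design analysis of $\ell_2$-RCL to any number of non-commuting tasks and found its optimal worst-case rate on similar tasks. Similarity together with commutativity lets the method match JL, while similarity alone does not. Theorem 2(b) concerns deterministic schedules fixed before the tasks are seen. It does not cover randomized or data-dependent schedules.

## A Missing Proofs

### A.1 The backward recursion and three lemmas

The error $e_t=w_t-w^*$ satisfies
$$e_t=A_te_{t-1}+\xi_t,\qquad A_t=\mu_t(H_t+\mu_tI)^{-1},\qquad \operatorname{Cov}(\xi_t)=\nu\mu_t^{-2}A_tH_tA_t,\tag{1}$$
where the $\xi_t$ are independent and centered. We number the tasks backward:
$$G_k=H_{T+1-k},\qquad \eta_k=1/\mu_{T+1-k},\qquad s_k=\eta_1+\dots+\eta_k .$$
The *trajectory* of a vector $z_0$ is defined by $z_{k-1}=z_k+\eta_kG_kz_k$. Squaring this relation, and separately unrolling (1), gives
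$$\|z_{k-1}\|^2\ge\|z_k\|^2+2\eta_k\|z_k\|_{G_k}^2,\tag{2}$$
$$\mathbb E\langle z_0,e_T\rangle^2=\langle z_T,w^*\rangle^2+\nu\sum_{k=1}^T\eta_k^2\|z_k\|_{G_k}^2 .\tag{3}$$
The two terms in (3) are the squared mean and the variance.

Under similarity, $H\preceq\bar H\preceq\kappa H$. Hence $\mathcal E$ lies between $1$ and $\kappa$ times the sum of (3) over $z_0=H^{1/2}v$, with $v$ ranging over any orthonormal basis. Restricting to the range of $H$, we may assume $H\succ0$. Any positive semidefinite matrices can be realized as the $H_t$ when $n\ge d$.

Put $\rho=\sqrt\kappa$ and $\alpha=2/(1+\rho)^2$. In the rest of this subsection, $t$ is a real time variable.

**Lemma 1.** Let $z\ne0$. A symmetric $G$ with $H\preceq G\preceq\kappa H$ and $Gz=g$ exists if and only if
$$\|g-\rho Hz\|_{H^{-1}}^2\le(\rho-1)^2\langle z,g\rangle.\tag{4}$$

*Proof.* Put $x=H^{1/2}z$ and $y=H^{-1/2}g-\frac{\kappa+1}2x$. Expanding shows that (4) is equivalent to $\|y\|\le\frac{\kappa-1}2\|x\|$. The matrix $G$ exists exactly when $y=\Delta x$ for a symmetric $\Delta$ with $\|\Delta\|\le\frac{\kappa-1}2$. The norm inequality is necessary for this. It is sufficient because $\Delta$ can be taken to be a multiple of a reflection or of the identity. ∎

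**Lemma 2 (Decay).** Suppose $H\preceq G_k\preceq\kappa H$ for all $k$. For every trajectory and every $\tau>0$,
$$\|z_k\|^2\le\pi\Big(\frac\tau{\tau+s_k}\Big)^\beta\Big(\|z_0\|^2+\frac\alpha\tau\|z_0\|_{H^{-1}}^2\Big).\tag{5}$$
If $z_0=H^{1/2}v$ with $\|v\|=1$, and $0<\tau\le\max\{\eta_1,\|z_0\|^{-2}\}$, then for $k\ge1$,
$$\|z_k\|^2\le15\,\tau^{-\theta}(\tau+s_k)^{-\beta}.\tag{6}$$

*Proof.* By continuity we may assume $\kappa>1$. First consider $\dot z=-g$ on $t\ge\tau$, where $g=G(t)z$ and $G(t)$ is piecewise constant with $H\preceq G(t)\preceq\kappa H$. Define
$$W(t)=t^\beta\|z\|^2+\alpha t^{\beta-1}\|z\|_{H^{-1}}^2,\qquad h=g-\rho Hz .$$
Since $\beta=2\alpha\rho$, the terms in $\|z\|^2$ cancel on differentiation, leaving
$$-t^{-\beta}\dot W=2\langle z,g\rangle+\frac{2\alpha}t\langle z,H^{-1}h\rangle+\frac{\alpha\theta}{t^2}\|z\|_{H^{-1}}^2 .$$
By (4) and the identity $2/(\rho-1)^2=\alpha/\theta$, the right side is at least
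$$\frac\alpha\theta\Big\|h+\frac\theta tz\Big\|_{H^{-1}}^2\ge0 .$$
Therefore $\|z(t)\|^2\le t^{-\beta}W(\tau)$.

Let $\zeta_j$ be independent exponential variables of mean one. Since $(I+\eta_jG_j)^{-1}=\mathbb Ee^{-\zeta_j\eta_jG_j}$,
$$z_k=\mathbb E\big[e^{-\zeta_k\eta_kG_k}\cdots e^{-\zeta_1\eta_1G_1}z_0\big].$$
Applying the continuous bound with $z(\tau)=z_0$ gives
$$\|z_k\|\le W(\tau)^{1/2}\,\mathbb E\Big(\tau+\sum_{j\le k}\eta_j\zeta_j\Big)^{-\beta/2}.$$
The quantity in parentheses is $\tau+s_k$ times a convex combination of $1,\zeta_1,\dots,\zeta_k$. Convexity of $x^{-\beta/2}$ and $\mathbb E\zeta_j^{-\beta/2}=\Gamma(1-\beta/2)\le\sqrt\pi$ prove (5).

The right side of (6) decreases in $\tau$, so two values of $\tau$ suffice. For $\tau=\|z_0\|^{-2}$, use (5) with $\|z_0\|_{H^{-1}}=1$. For $\tau=\eta_1$, note that $\|z_0\|_{G_1^{-1}}\le1$. This implies $\|z_1\|^2\le1/(4\eta_1)$ and $\alpha\|z_1\|_{H^{-1}}^2\le\alpha\kappa\le2$. Applying (5) from $z_1$ gives $\|z_k\|^2\le\frac{9\pi}4\eta_1^{-\theta}s_k^{-\beta}$. Finally, use $\eta_1+s_k\le2s_k$. ∎

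**Lemma 3 (Hard sequences).** Fix $\kappa>1$ and $p\ge1$. There are $L\ge1$ and $c_0>0$, depending only on $\kappa$ and $p$, with the following property. Suppose $\tau>0$ and
$$\sum_{k=1}^T\frac{\eta_k^2}{(\tau+s_k)^2}\le c_0.\tag{7}$$
Then there are a dimension $J\lesssim(1+s_T/\tau)^{1/p}$, matrices $G_k$ that are $\kappa$-similar with reference $H=\frac L\tau\operatorname{diag}(j^{-p})_{j\le J}$, and a unit vector $v$, such that the trajectory of $H^{1/2}v$ satisfies
$$\|z_k\|^2\gtrsim\tau^{-\theta}(\tau+s_k)^{-\beta},\qquad \|z_k\|_H^2\gtrsim\tau^{-\theta}(\tau+s_k)^{-1-\beta}.\tag{8}$$

*Proof.* The claim is invariant under multiplying $\tau$ and all $\eta_k$ by a constant and dividing all matrices by it. So assume $\tau=L$. Put $t_k=L+s_k$ and $J=\lceil(Lt_T)^{1/p}\rceil$. Constants in $O(\cdot)$ below depend only on $\kappa$ and $p$, and not on the parameters $K,L,c_0$ still to be chosen.

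*Step 1: moments.* Define $u\in\mathbb R^J$ by $u_j^2=pj^{-p(\theta+1)-1}$. For $0\le l\le4$, let
$$M_l(t)=u^\top H^{l-1}e^{-2\rho tH}u=\sum_{j\le J}\phi(j),\qquad \phi(x)=px^{-p(\theta+l)-1}e^{-2\rho tx^{-p}} .$$
Substituting $\lambda=x^{-p}$ gives $\int_0^\infty\phi=\Gamma(\theta+l)(2\rho t)^{-\theta-l}$. Since $\phi$ is unimodal, $\sum_{j\ge1}\phi(j)$ differs from this integral by at most $2\max\phi=O(t^{-\theta-l-1/p})$. The terms with $j>J$ sum to at most $J^{-p(\theta+l)}/(\theta+l)$. Thus, for $L\le t\le t_T$,
$$M_l(t)=\Gamma(\theta+l)(2\rho t)^{-\theta-l}\big(1+O(\omega(t))\big),\qquad \omega(t)=t^{-1/p}+\Big(\frac t{Lt_T}\Big)^\theta.\tag{9}$$

*Step 2: the trajectory.* Define
$$\delta_k=\omega(t_k)+\frac{\eta_k}{t_k},\quad r_k=\frac{\theta-K\delta_k}{t_k},\quad q_k=\exp\sum_{j\le k}\eta_jr_j,\quad z_k=q_ke^{-\rho t_kH}u .$$
By (7), $\delta_k\le L^{-1/p}+L^{-\theta}+\sqrt{c_0}$. Once $K$ is fixed, we take $L$ large and $c_0$ small so that $K\delta_k\le\theta$, $\delta_k\le1/2$, and the relative errors in (9) are at most $1/2$. In particular, $0\le r_kt_k\le\theta$ and $t_{k-1}\ge t_k/2$.

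Since $z_{k-1}=e^{\eta_k(\rho H-r_kI)}z_k$, we can write
$$g_k:=\frac{z_{k-1}-z_k}{\eta_k}=\rho Hz_k-r_kz_k+f_k .$$
Put $N_k=q_k^2\Gamma(\theta)(2\rho t_k)^{-\theta}t_k^{-2}$. Applying $|e^x-1-x|\le\frac12x^2e^{\max\{x,0\}}$ in each coordinate gives
$$\|f_k\|_{H^{-1}}^2\le2q_k^2\eta_k^2\big(\kappa^2M_4(t_{k-1})+t_k^{-4}M_0(t_{k-1})\big)=O(\delta_k^2N_k).$$

*Step 3: fitting the tasks.* By (9), the quantities $t_k^{-2}\|z_k\|_{H^{-1}}^2$, $t_k^{-1}\|z_k\|^2$ and $\|z_k\|_H^2$ equal
$$N_k,\qquad \frac{\theta}{2\rho}N_k,\qquad \frac{\theta(1+\theta)}{4\rho^2}N_k,$$
respectively, up to factors $1+O(\delta_k)$. We use $(\rho-1)^2/(4\rho)=\theta/(1-\theta)$ and bound the terms containing $f_k$ by Cauchy–Schwarz. This gives
$$(\rho-1)^2\langle z_k,g_k\rangle-\|g_k-\rho Hz_k\|_{H^{-1}}^2=N_k\big(\Psi(r_kt_k)+O(\delta_k)\big),$$
where
$$\Psi(x)=\frac{\theta^2}{1-\theta}(1+\theta-2x)-x^2 .$$
We have $\Psi(\theta-y)\ge2\theta^2y$ for $0\le y\le\theta$, so $\Psi(r_kt_k)\ge2\theta^2K\delta_k$. Fix $K$ large enough that this dominates the error term. Lemma 1 then supplies $G_k$ with $G_kz_k=g_k$, so $(z_k)$ is a trajectory.

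*Step 4: its size.* Since $\omega(t)/t$ is decreasing,
$$\sum_j\frac{\eta_j\delta_j}{t_j}\le c_0+\int_L^{t_T}\frac{\omega(t)}t\,dt\le c_0+p+\frac1\theta .$$
Also $\log(t_j/t_{j-1})\le\eta_j/t_j+(\eta_j/t_j)^2$. Together with (7), these inequalities give $q_k\gtrsim t_k^\theta$. By (9), $\|z_k\|^2\gtrsim t_k^{-\beta}$, $\|z_k\|_H^2\gtrsim t_k^{-1-\beta}$ and $\|z_0\|_{H^{-1}}\asymp1$. Take $v=H^{-1/2}z_0/\|z_0\|_{H^{-1}}$. ∎

### A.2 Proof of Theorem 1

**Part (a).** Let $V_t=\operatorname{Cov}(w_t)$. If $V_{t-1}\preceq(\nu/\mu)I$, then (1) gives
$$V_t\preceq\nu(H_t+\mu I)^{-1}\preceq(\nu/\mu)I .$$
By induction this holds for all $t\ge1$, which bounds var and the variance part of $\mathcal I$. As in (2), the means satisfy $\|\mathbb Ee_{t-1}\|^2\ge\|\mathbb Ee_t\|^2+\frac2\mu\|\mathbb Ee_t\|_{H_t}^2$. Summing over $t$ bounds the rest of $\mathcal I$.

**Part (b).** First let $\lambda_0=0$. By (3), the bias is at most $\kappa\|w^*\|^2\sup_v\|z_T\|^2$, where $z_0=H^{1/2}v$ and $\|v\|=1$. Applying (6) with $\tau=1/\min\{\mu,\|H\|\}$ proves the claim with constant $15$.

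In general, replace $H_t$ by $H_t+\lambda_0I$ and $\mu$ by $\mu-\lambda_0$. This multiplies each $A_t$ by $1-\lambda_0/\mu$. Since $(1-\lambda_0/\mu)^T\ge1/2$, the original bias is at most four times the new one.

If the tasks commute, take a common eigenvector with eigenvalues $h_t$ and mean $\bar h$. Its coefficient in the bias is
$$\bar h\prod_t(1+h_t/\mu)^{-2}\le\frac{\bar h}{(1+T\bar h/\mu)^2}\le\frac\mu{4T}.$$

**Part (c).** Put $\eta=1/\mu$. Every trajectory satisfies
$$\|z_{k-1}-z_0\|^2-\|z_k-z_0\|^2\ge2\eta\langle z_k-z_0,G_kz_k\rangle\ge\eta\big(\|z_k\|_{G_k}^2-\|z_0\|_{G_k}^2\big).$$
Summing and using (3) gives $V_T\preceq\nu T\bar H/\mu^2\preceq\nu\kappa TH/\mu^2$. Part (a) gives $V_T\preceq\nu(H+\mu I)^{-1}$. Evaluate both bounds on each eigenvector $v_i$ of $H$ and use $\mathrm{var}\le\kappa\operatorname{tr}(HV_T)$. This proves the upper bound.

For the lower bound, let $z_0=\sqrt{\lambda_i}v_i$, $Q=\eta^2\sum_k\|z_k\|_{G_k}^2$ and $x=\lambda_i/\mu$. For $k\le K\le T$,
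$$\|z_0-z_k\|_{H^{-1}}\le\sqrt\kappa\,\eta\sum_{j\le k}\|z_j\|_{G_j}\le\sqrt{\kappa KQ}.$$
If $Q\le1/(4\kappa K)$, then $\langle v_i,z_k\rangle\ge\sqrt{\lambda_i}/2$ for all $k\le K$, and hence $Q\ge Kx^2/4$. In either case, $Q\ge\min\{1/K,Kx^2\}/(4\kappa)$. Taking $K=\min\{T,\lceil1/x\rceil\}$ gives $Q\ge\min\{1,x,Tx^2\}/(8\kappa)$. Sum over $i$. ∎

**Proof of Remark 1.** Least squares gives $\mathbb E\|e_1\|^2\le\|w^*\|^2+\nu\operatorname{tr}H_1^+$ and $\mathbb E\|e_1\|_{H_1}^2=\nu\operatorname{rank}(H_1)$. Condition on $w_1$ and repeat the proofs of (a) and (b) on the remaining $T-1\ge T/2$ tasks. In the commuting case, the part $H_1/T$ of $\bar H$ contributes at most $\|e_1\|_{H_1}^2/T$ to the conditional bias. ∎

### A.3 Proof of Theorem 2

**Part (a).** The upper bound follows from Theorem 1(b,c). The variance lower bound is Theorem 1(c) with $H_t=H=\operatorname{diag}(i^{-a})$ and $d$ large.

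For the bias, the sum in (7) is at most $1/(\mu\tau)$. Apply Lemma 3 with $p=a$ and $\tau=\max\{L,1/(c_0\mu)\}$, and take $w^*=z_T/\|z_T\|$. This problem lies in $\mathcal P$. Since $\tau\lesssim T/\mu$, equations (3) and (8) give $\mathrm{bias}\gtrsim\min\{1,\mu\}^\theta(\mu/T)^\beta$.

**Part (b): an effective dimension.** Let $\gamma=\max\{\theta,1/a\}$, so that $b=\beta/\gamma$. For $r\ge1$, put $\psi(r)=r^\gamma\log(er)$ if $a\theta=1$, and $\psi(r)=r^\gamma$ otherwise. For $m\ge1$, define
$$m_i=\max\{m,i^a\},\qquad D_m(s)=\sum_{i\ge1}\min\{(s/m_i)^\theta,\ s/m_i\}.$$
For $S=mr$ with $r\ge1$, comparison with an integral gives
$$\sum_{i\le S^{1/a}}(S/m_i)^\theta\asymp m^{1/a}r^\theta\Big(1+\int_1^{r^{1/a}}y^{-a\theta}dy\Big)\asymp m^{1/a}\psi(r).\tag{10}$$
The remaining terms of $D_m(S)$ sum to $\lesssim S^{1/a}\le m^{1/a}\psi(r)$. For $s<m$ we have $D_m(s)\lesssim sm^{1/a-1}\le s^{1/a}$. Since $\psi(r)/r^{1/a}$ is nondecreasing and at least one,
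$$D_m(s)\lesssim m^{1/a}\psi(r)\,(s/S)^{1/a}\qquad(0<s\le S).\tag{11}$$

Define $r_1,r_2\ge1$ by $\psi(r_1)=T$ and $r_2^\beta\psi(r_2)=T/\nu$, and set
$$E_1=(\nu^ar_1^{-\beta})^{1/(a+1)},\qquad E_2=r_2^{-\beta}.$$
Since $r_1^\beta\asymp\tilde T^b$, the quantity $E_1$ has the order of the first expression in (b). The quantity $E_2$ is at least a constant times the second. It has the same order as the second when $\nu>r_1^{-\beta}$, because then $\log(eT/\nu)\asymp\log(eT)$.

With $x=\nu\tilde T^b$, the two expressions in (b) are $\nu x^{-1/(a+1)}$ and $\nu x^{-1/(b+1)}$. The first is the smaller exactly when $x\le1$. It therefore suffices to prove the upper bound $E_1$ when $\nu\le r_1^{-\beta}$, the upper bound $E_2$ otherwise, and the lower bound $\min\{E_1,E_2\}$.

**Part (b): upper bound.** Given $m,r\ge1$, put $S=mr$ and $x_k=S(k/T)^{2a}$. Set $\eta_k=x_k-x_{k-1}$ for $k\ge2$. We use one of two choices.

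- **Schedule I**, when $\nu\le r_1^{-\beta}$: take $r=r_1$, $m=(r_1^{-\beta}/\nu)^{a/(a+1)}$ and $\eta_1=m$.
- **Schedule II**, otherwise: take $r=r_2$, $m=1$ and $\eta_1=x_1$.

In both cases $s_k\ge x_k$. For Schedule I this follows from $r_1\le T^a$. Inequality (6) applies with $\tau=m$ to every unit $v$, so $\mathrm{bias}\lesssim m^{-1}r^{-\beta}$.

Let $z^{(i)}$ be the trajectory of $H^{1/2}v_i$, where $v_i$ is the $i$-th eigenvector of $H$. Put $\Lambda_k=\sum_i\|z_k^{(i)}\|^2$. Applying (6) with $\tau=m_i$, and then (11), gives
$$x_k\Lambda_k\le15D_m(x_k)\lesssim m^{1/a}\psi(r)(k/T)^2 .$$
We have $\eta_2\lesssim x_1$ and $0\le\eta_{k+1}-\eta_k\lesssim x_k/k^2$ for $k\ge2$. By (2) and summation by parts,
$$\sum_{k\ge2}\eta_k^2\sum_i\|z_k^{(i)}\|_{G_k}^2\le\frac12\sum_{k\ge2}\eta_k(\Lambda_{k-1}-\Lambda_k)\lesssim\sum_{k=1}^{T-1}\frac{x_k\Lambda_k}{k^2}\lesssim\frac{m^{1/a}\psi(r)}T .$$
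Since $H\preceq G_1\preceq\kappa H$, the term $k=1$ is
$$\eta_1^2\operatorname{tr}\{HG_1(I+\eta_1G_1)^{-2}\}\le\sum_i\min\{1,\kappa\eta_1i^{-a}\}^2\lesssim\eta_1^{1/a}.$$
For both schedules, $\eta_1^{1/a}\le m^{1/a}\psi(r)/T$. Hence
$$\mathcal E\lesssim m^{-1}r^{-\beta}+\nu m^{1/a}\psi(r)/T .$$
The right side is $2E_1$ for Schedule I and $2E_2$ for Schedule II.

**Part (b): lower bound.** Fix any schedule. Let $S=s_T$, and let $E$ be its worst-case risk, which we may assume finite.

First take $H_t=H=\operatorname{diag}(i^{-a})_{i\le d}$ and let $d\to\infty$. Using $(1+x)^{-1}\ge e^{-x}$ in (3) and keeping the indices $i\ge(1+s_k)^{1/a}$ gives
$$E\ge\nu\sum_k\eta_k^2\sum_ii^{-2a}e^{-2s_ki^{-a}}\gtrsim\nu\sum_k\eta_k^2(1+s_k)^{1/a-2}.\tag{12}$$
For $m\ge1$ we have $(m+s)^{-2}\le m^{-1/a}(1+s)^{1/a-2}$. Set
$$m=C\max\{1,E/\nu\}^a$$
with a large enough constant $C\ge1$. By (12), condition (7) for $p=2a$ then holds for every $\tau\ge m$.

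For each $i\le\max\{1,S^{1/a}\}$, apply Lemma 3 with $p=2a$ and $\tau=2^aLm_i$. Take the direct sum of the resulting task sequences. Its reference has eigenvalues $2^{-a}m_i^{-1}j^{-2a}\le(2ij^2)^{-a}$. The number of pairs $(i,j)$ with $2ij^2\le l$ is at most $\sum_jl/(2j^2)<l$. So the $l$-th eigenvalue is at most $l^{-a}$.

Let $w^*$ be the unit vector along $z_T$ in the first block. The problem then lies in $\mathcal P$. By (3), (8) and $\sum_k\eta_k^2\ge S^2/T$,
$$E\gtrsim m^{-\theta}(m+S)^{-\beta}+\frac{\nu S^2}T\sum_{i\le S^{1/a}}m_i^{-\theta}(m_i+S)^{-1-\beta}.$$
Put $r=\max\{1,S/m\}$. Using (10), we obtain
$$E\gtrsim m^{-1}r^{-\beta},\qquad\text{and}\qquad E\gtrsim\nu m^{1/a}\psi(r)/T\ \text{ if }r>1.\tag{13}$$

Suppose $E\ge\nu$. Then $\nu m^{1/a}\asymp E$, so (13) forces $\psi(r)\lesssim T$ and hence $r\lesssim r_1$. The first inequality in (13) gives $E\gtrsim(\nu/E)^ar_1^{-\beta}$, that is, $E\gtrsim E_1$.

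Suppose $E<\nu$. Then $m\asymp1$. The first inequality in (13) gives $E\gtrsim E_2$ when $r\le r_2$, and the second gives it when $r>r_2$.

**Part (c).** In a common eigenbasis,
$$\|z_k^{(i)}\|^2\le\frac{\lambda_i}{1+\lambda_is_k}\le\frac1{i^a+s_k}.$$
This replaces (6), with $\beta=1$ and $\theta=0$, in the analysis of Schedule II. That analysis is valid for all $\nu\le1$ and gives $\mathcal E\lesssim(\nu/T)^{a/(a+1)}$.

For the lower bound, use the identical tasks of (12), with $w^*$ the coordinate vector of index $\lceil(1+S)^{1/a}\rceil$. The worst-case risk is then at least a constant times
$$\frac1{1+S}+\frac{\nu S^2}T(1+S)^{1/a-2}\gtrsim(\nu/T)^{a/(a+1)}.\qquad∎$$

### A.4 Proof of Proposition 1

JL has bias $\|\lambda(\bar H+\lambda I)^{-1}w^*\|_{\bar H}^2\le\lambda/4$ and variance $\frac\nu T\operatorname{tr}\{\bar H^2(\bar H+\lambda I)^{-2}\}$.

For the mean of ridge estimators, use $\bar H\preceq\kappa H_t$. Convexity bounds its bias by $\kappa\lambda/4$. Independence bounds its variance by $\frac{\kappa\nu}{T^2}\sum_t\operatorname{tr}\{H_t^2(H_t+\lambda I)^{-2}\}$.

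Each trace is at most $\sum_i\min\{1,\kappa i^{-a}/\lambda\}^2\lesssim\lambda^{-1/a}$. Substituting $\lambda$ finishes the proof. ∎

### A.5 Proof of Example 2

**Stability of a hard sequence.** Fix $\eta\in[1/T,1]$. Apply Lemma 3 with $\eta_k=\eta$, $p=2/\epsilon$ and $\tau=\max\{L,1/c_0\}$. By (6) and (8), its trajectory has $\|z_k\|^2\asymp(1+\eta k)^{-\beta}$.

Let $z'$ be the trajectory of the same $z_0$ through the same tasks with step $\eta'$. Assume $\delta=1-\eta/\eta'$ satisfies $|\delta|\le1/2$. We claim
$$\|z_T'-z_T\|\lesssim|\delta|\log T\,(1+\eta T)^{-\beta/2}.\tag{14}$$

Split $(0,T]$ at the powers of two into $O(\log T)$ blocks. On a block $(k_0,k_1]$, run the $\eta'$-recursion from $z_{k_0}$, and write its iterates as $z_k+h_k$. Then $h_{k_0}=0$ and $h_{k-1}=h_k+\eta'G_k(h_k+\delta z_k)$. Squaring gives
$$\|h_{k-1}\|^2\ge\|h_k\|^2+\eta'\big(\|h_k+\delta z_k\|_{G_k}^2-\delta^2\|z_k\|_{G_k}^2\big).$$
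Summing over the block and using (2),
$$\|h_{k_1}\|^2+\eta'\sum_k\|h_k+\delta z_k\|_{G_k}^2\lesssim\delta^2\|z_{k_0}\|^2 .$$
Since $h_{k_1}=-\eta'\sum_kG_k(h_k+\delta z_k)$, Cauchy–Schwarz also gives $\|h_{k_1}\|_{H^{-1}}^2\lesssim\eta'k_1\delta^2\|z_{k_0}\|^2$.

Apply (5) to $h_{k_1}$ with $\tau=1+\eta'k_1\lesssim1+\eta k_0$. Its image under the remaining $\eta'$-steps has squared norm $\lesssim\delta^2(1+\eta T)^{-\beta}$. These images, one for each block, sum to $z_T'-z_T$. This proves (14).

Consequently, for a small constant $c$ and all $|\delta|\le c/\log T$,
$$\big\langle z_T',\,z_T/\|z_T\|\big\rangle^2\gtrsim(1+\eta'T)^{-\beta}.\tag{15}$$

**One problem for all $\mu$.** Choose $M\lesssim\log^2T$ values of $\eta$ so that every $\eta'\in[1/T,1]$ satisfies (15) for one of them. Take the direct sum of their task sequences, and add one coordinate on which $H=H_t=1$. Then $d\lesssim MT^{\epsilon/2}\lesssim T^\epsilon$ and $\operatorname{tr}\bar H\lesssim M$. Give $w^*$ a component of length $(M+1)^{-1/2}$ along $z_T$ in each block, and one of the same length on the extra coordinate. Here $\nu=1/n$.

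- If $\mu<1$, Theorem 1(c) gives $\mathcal E\gtrsim\nu\ge(\nu/T)^{\beta/(1+\beta)}$, because $n\le T^\beta$.
- If $1\le\mu\le T$, then (15) and Theorem 1(c) give $\mathcal E\gtrsim(\mu/T)^\beta/M+\nu/\mu\gtrsim(\nu/T)^{\beta/(1+\beta)}/M$.
- If $\mu>T$, the extra coordinate contributes bias at least $e^{-2}/(M+1)$.

In every case $\mathcal E\gtrsim(nT)^{-\beta/(1+\beta)}/\log^2T$. ∎
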